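# Generating all cuts for rational mixed integer programs from the last ⌈log₂ n⌉ binary digits

Claude

*Autonomous unpublished manuscript*

Consider a nonempty rational mixed integer set with $n$ general integer variables, bounded or not, and any number of 0–1 and continuous variables. We show that once the last $\lceil\log_2 n\rceil$ binary digits of each general integer variable are introduced as 0–1 variables, finitely many split cuts generate every valid inequality in the original variables. For nonnegative variables this gives a finite recursive construction of superadditive dual functions. We also show that any reformulation with the same property, chosen independently of the constraints, needs $n\log_2 n-O(n)$ integer variables.

*Key words:* Split cuts, finite split rank, binary expansions, superadditive duality, general mixed integer programs.

## 1. Introduction

Nemhauser and Wolsey [15, Theorems 9 and 11] proved that every valid inequality for a nonempty mixed 0–1 set results from finitely many simple disjunctive steps, and that a superadditive function representing it can be built by the same recursion. With general integer variables the recursion fails. Cook, Kannan and Schrijver [6] gave an example with two integer variables in which no finite sequence of split cuts suffices. They restored finiteness by a discretization step that depends on the size of the numbers in the problem. A superadditive counterpart of that step is asked for in [15].

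Later work has gone in three directions. Split cuts alone reach the convex hull in the limit [10, 16], and finite split rank has been characterized [1, 9] and studied quantitatively [3]. Finiteness can be recovered with more complicated disjunctions, coming from lattice-free polyhedra [10] or from many splits at once [7]. Finally, bounded integer variables can be replaced entirely by 0–1 variables [5, 8, 17], whose number grows with the bounds.

We show that ordinary split cuts suffice after a discretization that depends only on the number $n$ of general integer variables. It is enough to expose the last $\lceil\log_2 n\rceil$ binary digits of each, whatever the rational data and whether or not the variables are bounded (Theorem 8). Each digit corresponds to one elementary operation on superadditive functions (Theorem 9). When there are no general integer variables, these statements reduce to those of [15]. The number of digits is best possible when $n$ is a power of two. No reformulation that is independent of the constraints can save more than $O(n)$ integer variables (Theorem 12). Our results concern finiteness, and we give no bound on the number of cuts.

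## 2. Disjunctive inequalities and refined lattices

Let $S$ be a finite system of rational linear inequalities in $(x,y)\in\mathbb R^n\times\mathbb R^p$. Let $P$ be its solution set and $T=P\cap(\mathbb Z^n\times\mathbb R^p)$. We write inequalities as $z\le0$, where $z$ is an affine function of $(x,y)$. Starting from the rows of $S$ and from $-1\le0$, we allow two steps.

(A) *Linear step.* Form a nonnegative combination of inequalities already obtained.

(B) *Disjunctive step.* From

$$z-\alpha(\pi x-\pi_0)\le0 \tag{1a}$$

and

$$z+\beta(\pi x-\pi_0-1)\le0, \tag{1b}$$

where $(\pi,\pi_0)\in\mathbb Z^{n+1}$ and $\alpha,\beta\ge0$, infer $z\le0$.

An inequality is *generated* from $S$ if it is obtained in finitely many steps. It is then valid for $T$. Step (B) is equivalent to the split and mixed integer rounding (MIR) methods [15, Proposition 1]. The $\mathcal D$-method of [15] is the case in which $\pi$ is a unit vector and $\pi_0=0$. If $P\ne\emptyset$, step (A) gives every inequality valid for $P$.

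We use two classical theorems.

- Schrijver [18]: if a rational system has no integer solution, then $0\le-1$ follows from it by finitely many linear steps and roundings. A rounding replaces $ax\le a_0$, with $a$ integral, by $ax\le\lfloor a_0\rfloor$.
- Meyer [14]: if $T\ne\emptyset$, then $\operatorname{conv}T$ is a rational polyhedron with the same recession cone as $P$.

By Meyer's theorem, if $z\le0$ is valid for $T\neq\emptyset$, then step (A) gives $z\le M$ for some $M$.

The first proposition is a form of the convergence theorem of [10, 16]. We include a short proof.

**Proposition 1.** *Let $z\le0$ be rational and valid for $T$, and suppose that $z\le M$ is generated for some $M$. Then $z\le\varepsilon$ is generated for every $\varepsilon>0$.*

**Proof.** We may take $\varepsilon$ rational. Append $\varepsilon-z\le0$ to $S$ and remove $y$ by Fourier–Motzkin elimination. The resulting system has no integer solution. Fix a derivation of $0\le-1$ from it by linear steps and roundings.

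We claim that for each inequality $ax\le a_0$ of this derivation there is a $\lambda\ge0$, independent of $M$, such that

$$ax-a_0-\lambda(M-z)\le0 \tag{2}$$

is generated from $S$ whenever $M\ge\varepsilon$ and $z\le M$ is generated.

For an initial inequality, $ax-a_0=f+\lambda(\varepsilon-z)$, where $f\le0$ is a nonnegative combination of rows of $S$. The left side of (2) is then $f-\lambda(M-\varepsilon)$, so the claim holds. Linear steps preserve the claim.

For a rounding, suppose that (2) is generated, and put

$$\gamma=a_0-\lfloor a_0\rfloor,\qquad t=ax-\lfloor a_0\rfloor,\qquad g=t-\frac{\lambda(M-z)}{1-\gamma}.$$

Then $g-t\le0$ is a nonnegative multiple of $z-M\le0$, and $g+\frac{\gamma}{1-\gamma}(t-1)\le0$ is a positive multiple of (2). Step (B) gives $g\le0$, which proves the claim.

The last inequality of the derivation yields $1-\lambda(M-z)\le0$. Adding $z-M\le0$ if necessary, we may assume that $\lambda>0$. Thus any generated bound $M\ge\varepsilon$ can be lowered by the fixed amount $1/\lambda$. Finitely many repetitions give $z\le\varepsilon$. □

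For an inequality $z\le0$ that is valid for $T$, let

$$X(z)=\{x:\ (x,y)\in T\text{ and }z(x,y)=0\text{ for some }y\}.$$

We will need to tilt such an inequality. Suppose that $X(z)\ne\emptyset$ and that $f$ is an affine function of $x$ with $f\le0$ on $X(z)$. Linear programming duality, applied to $\operatorname{conv}T\cap\{z\ge0\}$, gives a $\mu\ge0$ with $f+\mu z\le0$ on $T$. Hence $z+\beta f\le(1-\beta\mu)z$ on $T$ for $\beta>0$. For all sufficiently small $\beta>0$ it follows that

$$z+\beta f\le0\text{ is valid for }T,\qquad X(z+\beta f)=\{x\in X(z):f(x)=0\}. \tag{3}$$

The role of $X(z)$ in deciding finite split rank is known from [1, 9]. We need only the following case, which we prove directly.

**Proposition 2.** *Let $z\le0$ be rational and valid for $T\ne\emptyset$. If $z\le0$ holds at every $(x,y)\in P$ with $x$ in the affine hull of $X(z)$, then $z\le0$ is generated.*

**Proof.** If $X(z)=\emptyset$, the maximum of $z$ over the polyhedron $\operatorname{conv}T$ is a negative rational number $-\varepsilon$. Apply Proposition 1 to $z+\varepsilon$.

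Otherwise choose $x^0\in X(z)$ and write the affine hull as $\{x:L(x-x^0)=0\}$ with $L$ rational. By duality there is a rational vector $\mu$ such that $z-\mu L(x-x^0)\le0$ is valid for $P$. Write $\mu L=\alpha\pi$ with $\alpha>0$ and $\pi\in\mathbb Z^n$, and put $\pi_0=\pi x^0$. Then (1a) is generated.

Since $\pi x=\pi_0$ on $X(z)$, (3) shows that $z+\beta(\pi x-\pi_0)\le0$ is valid for $T$ for some rational $\beta>0$. Proposition 1 with $\varepsilon=\beta$ generates (1b), and step (B) completes the proof. □

The next fact is familiar from the theory of lattice polytopes; see [2].

**Proposition 3.** *Let $K\ge n$ be a positive integer and let $X\subseteq\mathbb Z^n$ be nonempty, with affine hull of dimension $d$. Then one of the following holds.*

(i) *Some $d$-simplex with vertices in $X$ has a point of $K^{-1}\mathbb Z^n$ in its relative interior.*

(ii) *$d=n=K$, and there is $(\pi,\pi_0)\in\mathbb Z^{n+1}$ with $\pi\neq0$ such that $\pi x\in\{\pi_0,\pi_0+1\}$ for all $x\in X$.*

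**Proof.** Let $v^0,\dots,v^d\in X$ be affinely independent. If $d<K$, the point $((K-d)v^0+v^1+\dots+v^d)/K$ establishes (i). So let $d=n=K$.

*Case 1. For some choice of the $v^i$, the vectors $(v^i,1)$ are not a basis of the lattice $\mathbb Z^{n+1}$.* There is then a nonzero integer vector $\sum_i\lambda_i(v^i,1)$ with $0\le\lambda_i<1$. Its last component $s=\sum_i\lambda_i$ is a positive integer. The point

$$\frac1n\Big(\sum_{i=0}^n(1-\lambda_i)v^i+(s-1)v^0\Big)$$

belongs to $n^{-1}\mathbb Z^n$ and is a convex combination of all the $v^i$ with positive weights. Hence (i) holds.

*Case 2. Every choice gives a lattice basis.* By Cramer's rule, the points of $X$ have barycentric coordinates in $\{0,1,-1\}$ with respect to one such choice, so $X$ is finite. Let $\pi x\ge\pi_0$ define a facet of $\operatorname{conv}X$, where $\pi$ has relatively prime integer components. Take $n$ affinely independent points of $X$ on the facet and any $v\in X$ off it. The edges at one vertex of the resulting simplex generate $\mathbb Z^n$, so $\pi v-\pi_0=1$. Hence (ii) holds. □

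Our main tool says that an inequality is generated if it remains valid when the lattice is refined by a factor of at least $n$.

**Proposition 4.** *Let $K\ge n$ be a positive integer and let $z$ be rational. Suppose that $z\le0$ is valid for $P\cap(K^{-1}\mathbb Z^n\times\mathbb R^p)$ and that $z\le M$ is generated for some $M$. Then $z\le0$ is generated.*

**Proof.** If $T=\emptyset$, apply Proposition 1 to $z+1$. If $T\ne\emptyset$ and $X(z)=\emptyset$, apply Proposition 2. So assume that $X(z)\ne\emptyset$.

Let $\Delta$ be a simplex with vertices in $X(z)$ whose relative interior contains a point $x^*\in K^{-1}\mathbb Z^n$. We claim that

$$z(x,y)\le0\quad\text{for all }(x,y)\in P\text{ with }x\in\operatorname{aff}\Delta. \tag{4}$$

Given such a point, write $x^*=\theta x+(1-\theta)x'$ with $0<\theta<1$ and $x'\in\Delta$. By convexity there is a $y'$ with $(x',y')\in P$ and $z(x',y')=0$. The point $(x^*,\theta y+(1-\theta)y')$ lies in $P$, and the value of $z$ there is $\theta z(x,y)$. This value is nonpositive by hypothesis, which proves (4).

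Now apply Proposition 3 to $X(z)$. In case (i), the result follows from (4) and Proposition 2.

In case (ii), let $X_0$ and $X_1$ be the parts of $X(z)$ on which $\pi x=\pi_0$ and $\pi x=\pi_0+1$. Both are nonempty and have dimension less than $n$, so each satisfies (i). By (4), $z\le0$ holds at the points of $P$ with $x\in\operatorname{aff}X_0$ or $x\in\operatorname{aff}X_1$. For small rational $\beta>0$ put

$$z_0=z-\beta(\pi x-\pi_0),\qquad z_1=z+\beta(\pi x-\pi_0-1).$$

By (3), $z_i\le0$ is valid for $T$ and $X(z_i)=X_i$ for $i=0,1$. Also $z_i=z$ when $x\in\operatorname{aff}X_i$. Proposition 2 therefore generates $z_0\le0$ and $z_1\le0$, and step (B) gives $z\le0$. □

## 3. Superadditivity and the halving operation

Throughout, a superadditive function $F:\mathbb R^m\to\mathbb R$ is required to satisfy $F(0)=0$ as well as $F(d)+F(d')\le F(d+d')$. For $0<\gamma<1$ let

$$F_\gamma(t)=\lfloor t\rfloor+\frac{\max(0,\,t-\lfloor t\rfloor-\gamma)}{1-\gamma},\qquad H_\gamma(t_1,t_2)=\frac{t_1}{1-\gamma}+F_\gamma(t_2-t_1).$$

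The function $H_\gamma$ is superadditive and nondecreasing [15, Proposition 4].

We call $F$ an *MIR function* if it is built from linear functions with nonnegative coefficients by finitely many nonnegative combinations, minima and compositions $H_\gamma(F_1,F_2)$. Every MIR function is superadditive, nondecreasing and continuous, with finitely many linear pieces on each bounded set. In particular $\bar F(d)=\lim_{\lambda\downarrow0}F(\lambda d)/\lambda$ exists and is finite.

Let $a_j$ and $g_j$ denote the columns of matrices $A$ and $G$. The following proposition is the argument of [15, Propositions 1 and 5], in the form in which we use it.

**Proposition 5.** *If $cx+hy\le c_0$ is generated from the system $Ax+Gy\le b$, $x\ge0$, $y\ge0$, then some MIR function $F$ satisfies*

$$F(a_j)\ge c_j,\qquad F(\lambda g_j)\ge\lambda h_j,\qquad F(b)\le c_0$$

*for all $j$ and all $\lambda\ge0$.*

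**Proof.** Use a coordinate function for each row of $Ax+Gy\le b$, and use $F=0$ for the sign constraints and for $-1\le0$. For step (A), take the same combination of the functions.

In step (B) we may assume that $\alpha,\beta>0$, since otherwise the conclusion is one of the premises. Let $F_1$ and $F_2$ correspond to (1a) and (1b). Put $\sigma=\alpha+\beta$, $\gamma=\beta/\sigma$ and $F=\alpha H_\gamma(F_1/\sigma,F_2/\sigma)$. The function $\alpha H_\gamma(t_1/\sigma,t_2/\sigma)$ is nondecreasing. At the points

$$(c_j-\alpha\pi_j,\ c_j+\beta\pi_j),\qquad(\lambda h_j,\ \lambda h_j),\qquad(c_0-\alpha\pi_0,\ c_0+\beta\pi_0+\beta)$$

it takes the values $c_j$, $\lambda h_j$ and $c_0$, respectively. The three inequalities follow. □

We add one operation, which shifts the argument of a function. It is related to the fill-in procedure of Gomory and Johnson [11] and to the generator functions of Klabjan [12].

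*Halving operation.* Given $F$, a vector $a\in\mathbb R^m$ and a number $t$ with $F(2a)\ge2t$, form

$$F^{a,t}(d)=\max\{F(d),\ F(d-a)+t\}. \tag{5}$$

**Proposition 6.** *If $F$ is superadditive and nondecreasing, then so is $F^{a,t}$. Moreover $F^{a,t}\ge F$ and $F^{a,t}(a)\ge t$.*

**Proof.** Since $2F(-a)+2t\le2F(-a)+F(2a)\le0$, we have $F^{a,t}(0)=0$. Superadditivity follows from

$$\begin{aligned}
F(d)+F(d')&\le F(d+d'),\\
F(d)+F(d'-a)+t&\le F(d+d'-a)+t,\\
F(d-a)+F(d'-a)+2t&\le F(d+d'-2a)+F(2a)\le F(d+d').
\end{aligned}$$

The other statements are immediate from (5). □

The operation also preserves continuity and piecewise linearity, and hence the existence of $\bar F$.

## 4. Recursive procedure for general integer variables

We now distinguish 0–1 variables from general integer variables, and $n$ counts only the latter. Let

$$P=\{(u,x,y)\in\mathbb R^\ell\times\mathbb R^n\times\mathbb R^p:\ Bu+Ax+Gy\le b,\ 0\le u\le1\}$$

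be rational, and let $T$ consist of the points of $P$ with $u$ and $x$ integral.

For an integer $k\ge0$, the *$k$-digit system* is obtained by substituting

$$x=2^kw+\sum_{i=0}^{k-1}2^ir^i \tag{6}$$

and adding the bounds $0\le r^i\le1$, where $w,r^0,\dots,r^{k-1}\in\mathbb R^n$. Its integer variables are $u$, $w$ and the $r^i$. Its mixed integer solutions correspond one to one with the points of $T$. An inequality in $(u,x,y)$ is identified with the inequality obtained from it by (6).

We first show that 0–1 variables do not count towards the dimension in Proposition 4.

**Proposition 7.** *Let $S$ be a rational system in integer variables $(\xi,w)$ and continuous variables $y$, where $w$ has $n$ components and $0\le\xi\le1$ are rows of $S$. Let $K\ge n$ be a positive integer and let $z$ be rational. Suppose that step (A) gives $z\le M$ for some $M$, and that $z\le0$ at every solution of $S$ with $\xi$ integral and $w\in K^{-1}\mathbb Z^n$. Then $z\le0$ is generated from $S$. Each disjunctive step either involves only $w$ in its disjunction or is the $\mathcal D$-method on a component of $\xi$.*

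**Proof.** Fix a 0–1 vector $\bar\xi$, and let $\bar S$ be the system in $(w,y)$ obtained by setting $\xi=\bar\xi$. By Proposition 4, $z(\bar\xi,w,y)\le0$ is generated from $\bar S$. Put $\delta_j=\xi_j$ if $\bar\xi_j=0$, put $\delta_j=1-\xi_j$ if $\bar\xi_j=1$, and let $\delta=\sum_j\delta_j$.

If $g(w,y)\le0$ is generated from $\bar S$, then $g-\omega\delta\le0$ is generated from $S$ for all sufficiently large $\omega$. For a row of $\bar S$, this follows by adding multiples of the bounds $-\delta_j\le0$ to the corresponding row of $S$. Step (A) preserves the property. So does step (B), because the same $\omega$ can be used in both premises.

Apply this to $z(\bar\xi,w,y)\le0$ and add multiples of the bounds once more. We find that

$$z-\omega\sum_j\delta_j\le0 \tag{7}$$

is generated from $S$. There are finitely many $\bar\xi$, so one value of $\omega$ serves for all of them.

We finish with the recursion of [15, Theorem 9]. Suppose that (7), with the sum restricted to $j\le s$, is generated for every $\bar\xi$. Two such inequalities that differ only in $\bar\xi_s$ are the premises of the $\mathcal D$-method on $\xi_s$, with $\alpha=\beta=\omega$. The conclusion is (7) with the sum restricted to $j\le s-1$. When $s$ reaches zero we have $z\le0$. □

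**Theorem 8.** *Let $T$ be a nonempty rational mixed integer set with $n$ general integer variables, and let $2^k\ge n$. Then every valid inequality for $T$ is generated from the $k$-digit system.*

**Proof.** By Meyer's theorem, every valid inequality is a nonnegative combination of rational valid inequalities. So let $z\le0$ be rational. Step (A) gives $z\le M$ from the original rows for some $M$, and this remains true after the substitution (6).

Put $K=2^k$ and $\xi=(u,r^0,\dots,r^{k-1})$. Consider a solution of the $k$-digit system with $\xi$ integral and $w\in K^{-1}\mathbb Z^n$. By (6) the vector $x$ is integral, so $(u,x,y)\in T$ and $z\le0$. Proposition 7 now applies. □

Since $\operatorname{conv}T$ is a polyhedron, finitely many split cuts for the $k$-digit system give a polyhedron whose image under (6) is exactly $\operatorname{conv}T$. The theorem concerns inequalities in the original variables. It makes no claim about other inequalities in $w$ and the digits.

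The digits can be removed from the statement by passing to superadditive functions. Suppose that the rows $u\le1$ are included in $Bu+Ax+Gy\le b$, let $B_j$ denote the columns of $B$, and let

$$T^+=\{(u,x,y)\in\mathbb Z^\ell_+\times\mathbb Z^n_+\times\mathbb R^p_+:\ Bu+Ax+Gy\le b\}.$$

**Theorem 9.** *Let the data be rational, let $T^+\ne\emptyset$ and let $2^k\ge n$. Every valid inequality $fu+cx+hy\le c_0$ for $T^+$ is implied, coefficient by coefficient, by a superadditive inequality*

$$\sum_jF(B_j)u_j+\sum_jF(a_j)x_j+\sum_j\bar F(g_j)y_j\le F(b),$$

*where $F$ is obtained from an MIR function by $nk$ halving operations.*

**Proof.** Put $K=2^k$ and $R=\{0,\dots,K-1\}^n$. For $r\in R$ consider the system

$$Bu+KAw+Gy\le b-Ar,\qquad u,w,y\ge0, \tag{8}$$

and the inequality

$$fu+Kcw+hy\le c_0-cr. \tag{9}$$

We claim that (9) is generated from (8). As in Theorem 8, it is enough to prove this when the given inequality is rational. Inequality (9) holds at every solution of (8) with $u$ and $Kw$ integral, because then $(u,Kw+r,y)\in T^+$. By Meyer's theorem and duality there is a $\mu\ge0$ with $\mu B\ge f$, $\mu A\ge c$ and $\mu G\ge h$. Thus step (A) bounds the left side of (9), and the claim follows from Proposition 7.

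Apply Proposition 5 to (8) and (9) for each $r\in R$, and let $\Phi$ be the minimum of the resulting functions. Then $\Phi$ is an MIR function with

$$\Phi(B_j)\ge f_j,\qquad\Phi(Ka_j)\ge Kc_j,\qquad\Phi(\lambda g_j)\ge\lambda h_j\quad(\lambda\ge0),$$

and $\Phi(b-Ar)+cr\le c_0$ for all $r\in R$.

For each $j=1,\dots,n$ in turn, apply the halving operation with $(a,t)=(2^ia_j,2^ic_j)$ for $i=k-1,\dots,0$. The condition $F(2a)\ge2t$ holds for $i=k-1$ because the current function is at least $\Phi$. For smaller $i$ it is supplied by the preceding operation, by Proposition 6. The final function is

$$F(d)=\max_{r\in R}\{\Phi(d-Ar)+cr\}.$$

It is superadditive and nondecreasing, and it satisfies $F(a_j)\ge c_j$ and $F(b)\le c_0$. Since $F\ge\Phi$, we also have $F(B_j)\ge f_j$ and $\bar F(g_j)\ge h_j$. □

Thus (5) is the superadditive form of the discretization (6). Blair [4] gave a closed form for mixed integer value functions, using Gomory functions and a correction term that depends on the bases of the continuous part. In Theorem 9 every intermediate function is continuous and superadditive, and the number of halving operations depends only on $n$.

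**Example.** The following is a variant of the example of [6]:

$$T^+=\{(x,y)\in\mathbb Z^2_+\times\mathbb R_+:\ y\le x_1,\ y\le x_2,\ y\le2-x_1-x_2\}.$$

The inequality $y\le0$ is valid, but it is not generated from these rows; see the proof of Proposition 10. Here $k=1$ and $x=2w+r$, and five disjunctive steps suffice.

1. The first row is $y\le r_1+2w_1$. The average of the other two, together with $r_1\ge0$, gives $y\le r_1+1-w_1$. Step (B) on $w_1$ gives $y\le r_1$.
2. By symmetry, $y\le r_2$.
3. Let $t=w_1+w_2$. The third row is $y\le2-r_1-r_2-2t$. The average of the first two, together with $r\le1$, gives $y\le2-r_1-r_2+(t+1)$. Step (B) on $t$ gives $y\le2-r_1-r_2$.
4. The $\mathcal D$-method on $r_2$, applied to $y\le(1-r_1)+r_2$ and $y\le(1-r_1)+(1-r_2)$, gives $y\le1-r_1$.
5. The $\mathcal D$-method on $r_1$ gives $y\le0$.

For the superadditive function, the columns are $a_1=(-1,0,1)$, $a_2=(0,-1,1)$ and $g=(1,1,1)$, and $b=(0,0,2)$. Take

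$$\Phi(d)=\min_{i=1,2,3}\Big\{d_i+2F_{1/3}\Big(\frac{d_1+d_2+d_3-3d_i}{6}\Big)\Big\}.$$

The first term equals $2H_{1/3}(d_1/3,(d_2+d_3)/6)$, and the others are symmetric, so $\Phi$ is an MIR function. We have $\Phi(2a_j)=0$ and $\Phi(\lambda g)=\lambda$. For $r\in\{0,1\}^2$, the vector $b-Ar=(r_1,r_2,2-r_1-r_2)$ has a zero component, so $\Phi(b-Ar)\le0$. Two halving operations give

$$F(d)=\max\{\Phi(d),\ \Phi(d-a_1),\ \Phi(d-a_2),\ \Phi(d-a_1-a_2)\},$$

whose inequality implies $y\le0$.

## 5. The number of integer variables required

Here we compare (6) with other ways of reformulating the integer variables. A *reformulation with $q$ integer variables* consists of a linear system $E$ in variables $e=(w,s)$ and an affine map $\rho$ into $\mathbb R^n$. The vector $w$ is required to lie in $\mathbb Z^q$, and $s$ is a continuous vector of any length. The reformulation is applied to a system in $(x,y)$ by substituting $x=\rho(e)$ and appending $E$. Original integer variables that are retained are counted in $q$. A *lift* of $v\in\mathbb Z^n$ is a solution $e$ of $E$ with $w$ integral and $\rho(e)=v$.

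For a simplex $\Delta$ with integer vertices $v^0,\dots,v^d$ and barycentric coordinates $\lambda_i(x)$, let

$$P_\Delta=\{(x,y)\in\Delta\times\mathbb R:\ 0\le y\le\lambda_i(x),\ i=0,\dots,d\}.$$

Call $\Delta$ *hollow* if its relative interior contains no integer point. In that case $y\le0$ is valid for the mixed integer points of $P_\Delta$. The next proposition combines the obstruction of [1, 6] with a parity argument of the kind used in [13].

**Proposition 10.** *Suppose that $v^0,\dots,v^d$ have lifts $e^0,\dots,e^d$ whose integer parts are congruent modulo 2. Then $y\le0$ is not generated from the reformulated system of $P_\Delta$.*

**Proof.** Write a generated inequality as $g(e)+\kappa y\le0$. The points $(e^i,0)$ are feasible, so $g(e^i)\le0$ for all $i$. We show by induction that

$$g(e^0)=\dots=g(e^d)=0\quad\text{implies}\quad\kappa\le0. \tag{10}$$

The initial inequalities satisfy (10), because they hold when $e$ is the average of the $e^i$ and $y=1/(d+1)$. If a nonnegative combination vanishes at every $(e^i,0)$, then so does each term with a positive multiplier. Hence step (A) preserves (10).

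For step (B) we may assume that $\alpha,\beta>0$. Suppose that the conclusion vanishes at every $(e^i,0)$. The premises then give $\pi_0\le\pi w^i\le\pi_0+1$, where $w^i$ is the integer part of $e^i$. The integers $\pi w^i$ have the same parity, so they all equal $\pi_0$ or all equal $\pi_0+1$. One of the premises therefore vanishes at every $(e^i,0)$. It has the same coefficient $\kappa$ as the conclusion, so $\kappa\le0$.

The inequality $y\le0$ violates (10). □

It remains to show that every sufficiently large set of integer points contains the vertices of a hollow simplex. Let $N=n^2$ and $V=\{0,\dots,N-1\}^n$.

**Proposition 11.** *If $C\subseteq V$ does not contain the vertex set of a hollow simplex, then $|C|\le2^{O(n)}n^n$.*

**Proof.** We may assume that $C\ne\emptyset$ and $n\ge6$. Put $D=\lfloor n/6\rfloor$.

We begin with a counting bound. Let $\Lambda\subseteq\mathbb Z^n$ be a lattice of index $I$ that contains $t\mathbb Z^n$, where $t$ is a positive integer. If $0<\theta\le1$ and $t^\theta\le N$, then

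$$\text{each coset of }\Lambda\text{ contains at most }(2N)^n/I^\theta\text{ points of }V. \tag{11}$$

To see this, take a triangular basis of $\Lambda$ with positive diagonal entries $s_1,\dots,s_n$. Their product is $I$, and each divides $t$. Within a coset, the first $j-1$ coordinates determine the $j$th modulo $s_j$. The number of points is therefore at most $\prod_j\lceil N/s_j\rceil$. Since $\lceil N/s_j\rceil\le2N/\min(s_j,N)\le2N/s_j^\theta$, we obtain (11).

Next define the *height* of an integer point $v$ over integer points $v^1,\dots,v^d$ to be the integer $h\ge0$ with

$$\{\pi(v-v^1):\ \pi\in\mathbb Z^n,\ \pi v^1=\dots=\pi v^d\}=h\mathbb Z.$$

It is zero exactly when $v$ lies in the affine hull of $v^1,\dots,v^d$. Put $\tau(h)=1/h$ for $h>0$, and $\tau(0)=0$.

Let $v^0,\dots,v^d\in C$ with $d\ge1$, and let $h^i$ be the height of $v^i$ over the other $d$ points. We claim that

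$$\sum_{i=0}^d\tau(h^i)\le1. \tag{12}$$

A maximal affinely independent subfamily includes every $v^i$ with $h^i>0$. It spans a simplex that is not hollow. Hence some integer point $x$ is a convex combination $\sum_i\lambda_iv^i$ with $\lambda_i>0$ whenever $h^i>0$. If $\pi$ attains the height $h^i>0$, then $\lambda_ih^i=\pi(x-v^j)$ for $j\ne i$, and this is a positive integer. Thus $\lambda_i\ge\tau(h^i)$ for all $i$, which gives (12).

Now choose $v,v^1,\dots,v^D$ independently and uniformly from $C$, and let $h_d$ be the height of $v$ over $v^1,\dots,v^d$. By (12) and symmetry, the expectation of $\tau(h_d)$ is at most $1/(d+1)$. Put $d_j=\min(j,D)$ for $j=1,\dots,n$. By Markov's inequality,

$$\sum_{j=1}^nd_j\,\tau(h_{d_j})\le2n \tag{13}$$

holds with probability at least $\frac12$. Fix $v^1,\dots,v^D$ so that at least half of the points $v\in C$ satisfy (13). We count these points.

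Bring the matrix with columns $v^2-v^1,\dots,v^D-v^1$ to upper triangular form by unimodular row operations. This gives a basis $\pi^1,\dots,\pi^n$ of $\mathbb Z^n$ in which $\pi^j$ is constant on $v^1,\dots,v^{d_j}$. By the definition of height, $h_{d_j}$ divides $\pi^j(v-v^1)$, and $h_d$ divides $h_{d+1}$.

*Case 1. $1\le h_D\le N$.* All the $h_d$ are then positive. By (13) and the inequality of arithmetic and geometric means,

$$I:=\prod_{j=1}^nh_{d_j}\ \ge\ 2^{-n}\prod_{j=1}^nd_j\ =\ 2^{-n}D!\,D^{n-D}\ \ge\ (D/6)^n.$$

For a given sequence $(h_1,\dots,h_D)$, the vector $v-v^1$ lies in the lattice of those $x\in\mathbb Z^n$ for which $h_{d_j}$ divides $\pi^jx$ for all $j$. This lattice has index $I$ and contains $h_D\mathbb Z^n$. By (11) with $\theta=1$, there are at most $(12N/D)^n=2^{O(n)}n^n$ such points.

A sequence is determined by $h_D$ and by the index at which each of its prime factors, counted with multiplicity, first enters. There are thus at most $ND^{\log_2N}=2^{O(n)}$ sequences. This case contributes at most $2^{O(n)}n^n$ points.

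*Case 2. $h_D=0$ or $h_D>N$.* If $h_D>0$, append $v-v^1$ to a maximal linearly independent family of the vectors $v^i-v^1$. The resulting matrix has a nonzero maximal minor, of order at most $D$. Expanding this minor along $v-v^1$ shows that $h_D$ divides it. Hence $h_D\le D!\,N^D\le N^{2D}$.

In either situation, $h_D$ is a multiple of an integer $t$ with $N\le t\le N^{2D}$. For a given $t$, the vector $v-v^1$ lies in the lattice of those $x\in\mathbb Z^n$ for which $t$ divides $\pi^jx$ for all $j\ge D$. This lattice has index $t^{n-D+1}$ and contains $t\mathbb Z^n$. By (11) with $t^\theta=N$, there are at most $2^nN^{D-1}$ such points. This case contributes at most $2^nN^{3D}\le2^nn^n$ points.

The two cases together account for at least half of $C$. □

**Theorem 12.** (i) *If $2^{k+1}\le n$, the conclusion of Theorem 8 fails for some rational polytope with $n$ general integer variables and one continuous variable.*

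(ii) *Suppose that a reformulation with $q$ integer variables has a lift for every point of $V$. Suppose also that, for every rational polytope in $\operatorname{conv}V\times\mathbb R$ with a nonempty mixed integer set, all valid inequalities for that set are generated from the reformulated system. Then $q\ge n\log_2n-O(n)$.*

**Proof.** (i) Put $d=2^{k+1}$, and let $\Delta$ be spanned by the origin and $d$ times the first $d$ unit vectors. A point of its relative interior has $d$ positive coordinates with sum less than $d$, so $\Delta$ is hollow. In (6), its vertices have all digits zero and $w$ even. Proposition 10 applies.

(ii) Choose a lift for each point of $V$, and partition $V$ according to the integer part of the lift modulo 2. By Proposition 10, no class contains the vertex set of a hollow simplex. There are at most $2^q$ classes, so Proposition 11 gives $n^{2n}=|V|\le2^q\,2^{O(n)}n^n$. □

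## 6. Conclusions

Split cuts generate all valid inequalities for a nonempty rational mixed integer set once the general integer variables are separated into residue classes modulo a power of two that is at least $n$. The digit system uses at most $n\log_2n+2n$ integer variables in place of the $n$ original ones. Together with Theorem 12, this determines the least number of integer variables in such a reformulation, chosen independently of the constraints, as $n\log_2n$ up to an additive $O(n)$. Reformulations adapted to a particular problem or inequality, as in [6], are not subject to this lower bound.

Two questions remain: (a) when $n$ is not a power of two, decide whether $\lfloor\log_2n\rfloor$ digits suffice; (b) bound the number of disjunctive steps in Theorem 8 in terms of the dimensions and the encoding length of the data.

## References

[1] A. Basu, G. Cornuéjols and F. Margot, "Intersection cuts with infinite split rank," *Mathematics of Operations Research* 37 (2012) 21–40.

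[2] V. Batyrev and B. Nill, "Multiples of lattice polytopes without interior lattice points," *Moscow Mathematical Journal* 7 (2007) 195–207.

[3] A. Bhardwaj and V. Narayanan, "A polynomial bound on split rank," arXiv:2611.16231 (2026).

[4] C. Blair, "A closed-form representation of mixed-integer program value functions," *Mathematical Programming* 71 (1995) 127–136.

[5] P. Bonami and F. Margot, "Cut generation through binarization," *Mathematical Programming* 154 (2015) 197–223.

[6] W. Cook, R. Kannan and A. Schrijver, "Chvátal closures for mixed integer programming problems," *Mathematical Programming* 47 (1990) 155–174.

[7] S. Dash, N.B. Dobbs, O. Günlük, T.J. Nowicki and G.M. Świrszcz, "Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming," *Mathematical Programming* 145 (2014) 483–508.

[8] S. Dash, O. Günlük and R. Hildebrand, "Binary extended formulations of polyhedral mixed-integer sets," *Mathematical Programming* 170 (2018) 207–236.

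[9] A. Del Pia, "On the rank of disjunctive cuts," *Mathematics of Operations Research* 37 (2012) 372–378.

[10] A. Del Pia and R. Weismantel, "On convergence in mixed integer programming," *Mathematical Programming* 135 (2012) 397–412.

[11] R.E. Gomory and E.L. Johnson, "Some continuous functions related to corner polyhedra," *Mathematical Programming* 3 (1972) 23–85.

[12] D. Klabjan, "Subadditive approaches in integer programming," *European Journal of Operational Research* 183 (2007) 525–545.

[13] M. Lubin, J.P. Vielma and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research* 47 (2022) 720–749.

[14] R.R. Meyer, "On the existence of optimal solutions to integer and mixed-integer programming problems," *Mathematical Programming* 7 (1974) 223–235.

[15] G.L. Nemhauser and L.A. Wolsey, "A recursive procedure to generate all cuts for 0–1 mixed integer programs," *Mathematical Programming* 46 (1990) 379–390.

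[16] J.H. Owen and S. Mehrotra, "A disjunctive cutting plane procedure for general mixed-integer linear programs," *Mathematical Programming* 89 (2001) 437–448.

[17] J.H. Owen and S. Mehrotra, "On the value of binary expansions for general mixed-integer linear programs," *Operations Research* 50 (2002) 810–819.

[18] A. Schrijver, "On cutting planes," *Annals of Discrete Mathematics* 9 (1980) 291–296.
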